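\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[A sharp regularity threshold for LLE]{A Sharp Regularity Threshold for the Spectrum of Locally Linear Embedding on the Interval and Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how smoothly an interval or ball must be isometrically embedded for the Locally Linear Embedding matrix $W$ to behave as it does on flat data. The data lie on a uniform grid, the neighborhoods have radius $\epsilon$, and the regularizer is that of Wu and Wu. The threshold is $C^{1,1/2}$. In each dimension $d$, we construct an embedding of this class for which $I-W$ has on the order of $\epsilon^{-d}$ eigenvalues with real part below a negative constant, under every supercritical choice of $\epsilon$. We also construct one arc of this class in $\R^3$ on which suitable choices of $\epsilon$ make the rescaled eigenvalues converge, on bounded sets, to those of a vibrating string carrying any prescribed additional mass. Neither example exists in $C^{1,\alpha}$ with $\alpha>1/2$. In that range the limit on the interval is independent of the embedding, and it differs from the limiting sequence that Lyons found for the associated differential operator.
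\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

We ask how far the spectral description of \textit{Locally Linear Embedding} (LLE) on the interval and disc extends when these manifolds are bent without being stretched. The algorithm, due to Roweis and Saul \cite{RS}, approximates each data point by an affine combination of its neighbors and records the coefficients in a matrix $W$. It is meant to unfold a manifold, so the spectrum of $W$ should be insensitive to bending. We find the H\"older exponent at which this ceases to be true.

Throughout, $M$ is the interval $[0,1]$, with $d=1$, or the closed unit ball of $\R^d$, with $d\geq2$. An \textit{isometric embedding} is an injective $C^1$ map $\iota:M\to\R^{d_1}$ with $D\iota^TD\iota=I$, and the \textit{flat embedding} is $x\mapsto(x,0)$. The data set is the image under $\iota$ of the grid $X=M\cap h\Z^d$, where $1/h\in\mathbb{N}$, and $n$ is the number of grid points. We use neighborhoods of radius $\epsilon$ and the regularizer
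\begin{equation}\label{eq:reg}
c=n\epsilon^{d+3}
\end{equation}
of Wu and Wu \cite{WW18,WW23}. The bandwidth $\epsilon=\epsilon(n)$ is \textit{supercritical}\footnote{In \cite{Ly}, the exponents in (\ref{eq:reg}) and (\ref{eq:super}) are written with $d_1$, which equals $d$ in both examples treated there. We follow \cite{WW18,WW23} in using $d$. The bandwidths in Theorem \ref{thm:univ} also satisfy the stronger condition $n\epsilon^{d_1}\to\infty$.} if
\begin{equation}\label{eq:super}
\epsilon\to0\quad\textrm{and}\quad n\epsilon^d\to\infty\quad\textrm{as}\quad n\to\infty.
\end{equation}
We write $L=\epsilon^{-2}(I-W)$ and count eigenvalues with algebraic multiplicity.

For smooth embeddings, Wu and Wu \cite{WW18,WW23} showed that $L$ acts on a fixed smooth function like a differential operator $D_\epsilon$. This operator does not depend on the embedding. It equals $-\frac{1}{2(d+2)}\Delta$ outside a boundary layer of width $\epsilon$ and changes type inside the layer. In \cite[Thms. 1.1 and 1.2]{Ly}, Lyons proved that on the interval and disc, the eigenvalues of $D_\epsilon$ with $C^2$ eigenfunctions form a discrete subset of $[0,\infty)$. On the interval he also computed their limits \cite[Cor. 3.5]{Ly}, and on both domains he compared them numerically with the eigenvalues of $L$.

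It is known that curvature changes the pointwise limit of $L$ when the regularizer is too small \cite{WW18}, and that without regularization the limit need not be elliptic \cite[Sec. 3.6]{THJ}. The choice (\ref{eq:reg}) is designed to remove these effects. Wu and Wu \cite[Sec. 2]{WW23} also gave a ten-point data set for which $W$ has spectral radius greater than one. We know of no earlier result on how much regularity (\ref{eq:reg}) requires of the embedding, or on the limiting spectra that arise without that regularity.

\subsection{Eigenvalue properties at and above the threshold.} We present two examples of class $C^{1,1/2}$, followed by a result showing that neither can be made smoother. The first example is constructed in Section \ref{sec:neg}.

\begin{theorem}\label{thm:neg}
Let $M$ be the unit interval or a unit ball. There exist an integer $d_1$, an isometric embedding $\iota:M\to\R^{d_1}$ of class $C^{1,1/2}$, and $\eta>0$ such that for every supercritical $\epsilon$ and all large $n$,
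\begin{equation}\label{eq:neg}
\#\{\textrm{eigenvalues of } I-W \textrm{ with real part at most } -\eta\}\geq\eta\,\epsilon^{-d}.
\end{equation}
The embedding can be taken arbitrarily close to the flat one in $C^1$.
\end{theorem}

The nonnegativity proved in \cite{Ly} for $D_\epsilon$ thus fails for the matrix on these copies of the interval and disc, and no supercritical bandwidth restores it. In particular, the spectral radius of $W$ is eventually at least $1+\eta$. The order $\epsilon^{-d}$ is the largest possible for a $C^{1,1/2}$ embedding, as shown in Section \ref{sec:matrix}.

To state the second example, let $\kappa$ be the constant defined in (\ref{eq:kappa}), which satisfies
\[
0.34<\kappa<0.44 .
\]
For a finite nonnegative Borel measure $m$ on $[0,1]$ and $j\geq1$, set
\begin{equation}\label{eq:string}
\Lambda_j(m)=\min_{\substack{V\subset H^1(0,1)\\ \dim V=j}}\ \max_{u\in V\setminus\{0\}}
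\frac{\frac16\int_0^1|u'|^2\,dx}{\int_0^1|u|^2\,dx+\frac{\kappa}{6}\left(|u(0)|^2+|u(1)|^2\right)+\int|u|^2\,dm}.
\end{equation}
These are the eigenvalues of a uniform string with a bead of mass $\kappa/6$ at each end and an additional load $m$. We say that \textit{the spectrum of $L$ converges to} $\{\Lambda_j\}$ if its counting measure converges vaguely on $\C$ to $\sum_j\delta_{\Lambda_j}$. Equivalently, every bounded disc whose boundary avoids $\{\Lambda_j\}$ eventually contains exactly as many eigenvalues of $L$ as terms $\Lambda_j$. The following result is proved in Section \ref{sec:interval}.

\begin{theorem}\label{thm:univ}
There exists a single isometric embedding $\iota:[0,1]\to\R^3$ of class $C^{1,1/2}$ with the following properties.
\begin{enumerate}
\item For every finite nonnegative Borel measure $m$ on $[0,1]$, there is a supercritical $\epsilon$ for which the spectrum of $L$ converges to $\{\Lambda_j(m)\}$.
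\item For every continuous $p:[0,1]\to[-\frac1{100},\frac16]$, there is a supercritical $\epsilon$ for which $Lf\to-pf''$ locally uniformly on $(0,1)$ for all $f\in C^2([0,1])$. If $p$ is negative somewhere, then (\ref{eq:neg}) holds for this $\epsilon$, some $\eta>0$, and all large $n$.
\end{enumerate}
\end{theorem}

On this arc, the bandwidth alone selects the Sturm--Liouville weight, and even point masses and singular measures occur. Part (2) produces limits that change type in the interior, which we discuss in Remark \ref{rem:mixed}. The last result is proved in Section \ref{sec:sharp} and applies in particular to all $C^{1,\alpha}$ embeddings with $\alpha>\frac12$.

\begin{theorem}\label{thm:sharp}
Let $M$ be the unit interval or a unit ball, and let $\iota$ be an isometric embedding with
\begin{equation}\label{eq:little}
|D\iota(x)-D\iota(y)|=o\big(|x-y|^{1/2}\big)\quad\textrm{uniformly as }|x-y|\to0.
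\end{equation}
For every supercritical $\epsilon$, the following hold.
\begin{enumerate}
\item If $L_0$ is the matrix $L$ of the flat embedding, then $\max_X|Lf-L_0f|\to0$ for all $f\in C^2(M)$.
\item For each $\eta>0$, only $o(\epsilon^{-d})$ eigenvalues of $I-W$ lie at distance $\eta$ or more from $[0,2]$.
\item If $M=[0,1]$, then the spectrum of $L$ converges to $\{\Lambda_j(0)\}$.
\end{enumerate}
\end{theorem}

By Theorems \ref{thm:neg} and \ref{thm:univ}, each of these three statements becomes false if $o$ is replaced by $O$ in (\ref{eq:little}). Part (3) also limits what can be inferred from $D_\epsilon$ for smooth embeddings. Solving the eigenvalue problem of (\ref{eq:string}) with $m=0$ gives $\Lambda_j(0)=\omega^2/6$, where
\begin{equation}\label{eq:phase}
\omega+2\arctan(\kappa\omega/6)=(j-1)\pi .
\end{equation}
The limiting equation in \cite[Cor. 3.5]{Ly} is (\ref{eq:phase}) with $\kappa$ replaced by $\kappa_0=2\sqrt3-3>0.46$. Hence, for each $j\geq2$, the limit for the matrix is strictly larger than the $j$th root of Lyons's equation. His sequence is instead the case $m=\frac16(\kappa_0-\kappa)(\delta_0+\delta_1)$ of Theorem \ref{thm:univ}. This does not contradict the theorems of \cite{Ly}, which are about $D_\epsilon$. That local linear smoothers lead to second order boundary conditions was observed earlier by Ting and Jordan \cite{TJ}.

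Like \cite{Ly}, we treat grids and the eigenvalues of $I-W$. We make no claim about random samples or about $(I-W)^T(I-W)$. Theorem \ref{thm:sharp} does not exclude a few eigenvalues of $L$ escaping to infinity away from the positive axis, and it does not assert spectral convergence for $d\geq2$.

The exponent has a simple source. A $C^{1,\alpha}$ isometric embedding shortens squared distances at scale $\epsilon$ by $O(\epsilon^{2+2\alpha})$, while the regularizer divided by the number of neighbors is of order $\epsilon^3$. The exponent $\frac12$ is also critical for a different property of isometric embeddings, studied by De Lellis and Inauen \cite{DI}. Our curves use two classical devices: superposed spirals, as in Nash \cite{Na}, and finite-dimensional approximations of a helix in Hilbert space, as in Kahane \cite{Ke} and Assouad \cite{As}.

\subsection{Outline.} Section \ref{sec:matrix} expresses the rows of $W$ through the shortening of chords, finds their limits, and gives a criterion for negative eigenvalues. Section \ref{sec:neg} verifies this criterion for a nearly self-similar curve. Section \ref{sec:interval} proves spectral convergence on the interval and constructs the arc of Theorem \ref{thm:univ}. Section \ref{sec:sharp} deduces Theorem \ref{thm:sharp}. Appendix \ref{sec:app} treats the half-line problem that defines $\kappa$.

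\section{Construction and Local Limits of the LLE Matrix}\label{sec:matrix}

In this section, $\iota$ is an isometric embedding of class $C^{1,1/2}$, and $B$ is the open unit ball of $\R^d$. We set $N=\epsilon/h$ and $v_n=nh^d$, so that $N\to\infty$ and $v_n\to|M|$.

\subsection{Presentation of the weights.} The neighbors of $x\in X$ are the points $y\in X\setminus\{x\}$ with $|\iota(y)-\iota(x)|<\epsilon$. Let $G$ be the Gram matrix of the vectors $\iota(y)-\iota(x)$. The row $w=(W_{xy})_y$ is supported on the neighbors and minimizes $w^T(G+cI)w$ subject to $\sum_yw_y=1$.

The weights depend only on distances, and hence only on
\begin{equation}\label{eq:chord}
R(x,y):=|x-y|^2-|\iota(x)-\iota(y)|^2=\frac12\int_0^\ell\!\!\int_0^\ell|\partial_e\iota(x+se)-\partial_e\iota(x+te)|^2\,ds\,dt,
\end{equation}
where $y=x+\ell e$ with $\ell\geq0$ and $|e|=1$. The equality holds because $|\partial_e\iota|=1$. It gives $0\leq R\leq C|x-y|^3$. Since $\iota$ is bi-Lipschitz, all neighbors of $x$ lie within distance $(1+C\epsilon)\epsilon$ of $x$, and every grid point $y$ with $0<|y-x|<\epsilon$ is a neighbor.

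Write the neighbors as $y=x+\epsilon s$. Let $\mu_x$ give mass $N^{-d}$ to each such $s$, and put
\[
k_x(s)=N^dW_{x,x+\epsilon s},\qquad R_x(s,t)=\epsilon^{-3}R(x+\epsilon s,x+\epsilon t).
\]
By polarization, the entries of $G$ are
\begin{equation}\label{eq:gram}
\epsilon^2s\cdot t+\tfrac12\epsilon^3\big(R_x(s,t)-R_x(s,0)-R_x(0,t)\big).
\end{equation}
The vector $(G+cI)w$ is constant. Dividing by $\epsilon^3$, we find $\beta_x\in\R^d$ and $\gamma_x\in\R$ such that, on the support of $\mu_x$,
\begin{equation}\label{eq:disc}
\begin{gathered}
v_nk_x(s)+\frac12\int R_x(s,t)k_x(t)\,d\mu_x(t)-\frac12R_x(s,0)=\gamma_x-s\cdot\beta_x,\\
\int k_x\,d\mu_x=1,\qquad \int s\,k_x\,d\mu_x=\epsilon\beta_x.
\end{gathered}
\end{equation}

We call a continuous even function $r:\R^d\to\R$ a \textit{profile} if $\iint r(s-t)\varphi(s)\varphi(t)\,ds\,dt\geq0$ for every bounded, compactly supported, real $\varphi$ with $\int\varphi=0$ and $\int s\varphi=0$. Given a profile $r$ and a convex body $\Omega$, the continuous version of (\ref{eq:disc}) is
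\begin{equation}\label{eq:cont}
\begin{gathered}
|M|\,k(s)+\frac12\int_\Omega r(s-t)k(t)\,dt-\frac12r(s)=\gamma-s\cdot\beta,\\
\int_\Omega k=1,\qquad\int_\Omega s\,k=0.
\end{gathered}
\end{equation}
The first equation extends any solution $k\in C(\Omega)$ continuously to $\R^d$.

\begin{prop}\label{prop:rows}
Consider a sequence of rows with $\epsilon\to0$ and $N\to\infty$, where $\iota$ may vary along the sequence. Suppose that the measures $\mu_x$ are supported in $2\overline B$ and converge weakly to Lebesgue measure on a convex body $\Omega$.
\begin{enumerate}
\item If $R_x(s,t)$ is uniformly bounded for $|s|,|t|\leq2$, then so are $k_x$ and $\beta_x$.
\item If $R_x(s,t)-r(s-t)\to0$ uniformly for $|s|,|t|\leq2$, where $r$ is a profile, then (\ref{eq:cont}) has a unique solution, $\beta_x\to\beta$, and $k_x-k\to0$ uniformly on the support of $\mu_x$.
\end{enumerate}
\end{prop}

For a fixed embedding, any sequence of rows has a subsequence that satisfies the hypothesis on $\mu_x$, with $\Omega$ equal to $\overline B$ or to its intersection with a half-space containing the origin. Therefore $k_x$ and $\beta_x$ are bounded uniformly over all rows, and Taylor's theorem gives
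\begin{equation}\label{eq:taylor}
Lf(x)=-\beta_x\cdot\nabla f(x)-\frac12\int s^TD^2f(x)s\;k_x(s)\,d\mu_x(s)+o(1)
\end{equation}
uniformly in $x\in X$, for each $f\in C^2(M)$. Moreover, the Frobenius norm satisfies $\|W\|_F^2=O(nN^{-d})=O(\epsilon^{-d})$. By Schur's inequality, the left side of (\ref{eq:neg}) is then always $O(\epsilon^{-d})$.

\begin{proof}[Proof of Proposition \ref{prop:rows}]
The Gram matrices of $1,s_1,\dots,s_d$ in $L^2(\mu_x)$ converge to an invertible matrix. Hence there are uniformly bounded affine functions with integral one and first moment zero against $\mu_x$. Use these as competitors for $k_x$. By (\ref{eq:gram}), the minimum of
\[
\epsilon^{-3}w^T(G+cI)w=\epsilon^{-3}w^TGw+v_n\int k_x^2\,d\mu_x
\]
is bounded. Since $G\geq0$, the function $k_x$ is bounded in $L^2(\mu_x)$, and the integral in the first line of (\ref{eq:disc}) is uniformly bounded. That equation now bounds $\gamma_x-s\cdot\beta_x$ in $L^2(\mu_x)$, hence bounds $\gamma_x$ and $\beta_x$, and finally bounds $k_x$ pointwise.

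For (2), pass to a subsequence along which $\beta_x$, $\gamma_x$, and the measures $k_x\mu_x$ converge. By (\ref{eq:disc}), there is a continuous $k$ with $k_x-k\to0$ uniformly. The limit of $k_x\mu_x$ is then $k\mathbf{1}_\Omega\,ds$, so (\ref{eq:cont}) holds. If $\varphi$ is the difference of two solutions, multiplying the difference of the equations by $\varphi$ and integrating gives
\[
|M|\int_\Omega\varphi^2+\frac12\int_\Omega\int_\Omega r(s-t)\varphi(s)\varphi(t)\,ds\,dt=0.
\]
Thus $\varphi=0$, and $\beta,\gamma$ are unique as well. It follows that the whole sequence converges.
\end{proof}

\subsection{Counting eigenvalues.} The matrix $W$ is not symmetric, but most of its eigenvalues are controlled by its interior rows. Let $k(x,s)$ be real and continuous on $M\times\overline B$, even in $s$, with $\int_Bk(x,s)\,ds=1$. Define the \textit{discrepancy}
\[
\mathcal{E}=\limsup_{n\to\infty}\ \max\big\{|k_x(s)-k(x,s)|: x\in X,\ \dist(x,\partial M)>2\epsilon,\ s\in B\cap\operatorname{supp}\mu_x\big\}.
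\]

\begin{prop}\label{prop:count}
The following hold.
\begin{enumerate}
\item Suppose that $\int_Bs_1^2\,k(x_0,s)\,ds<0$ for some $x_0\in M$. There are $\mathcal{E}_0,\eta>0$, depending only on $k$ and $M$, such that $\mathcal{E}\leq\mathcal{E}_0$ implies (\ref{eq:neg}) for all large $n$.
\item If $k=1/|B|$ and $\mathcal{E}=0$, then conclusion (2) of Theorem \ref{thm:sharp} holds.
\end{enumerate}
\end{prop}

The proof uses an argument of Kahan \cite{Ka} for nearly Hermitian matrices, which we recall.

\begin{proof}[Proof of Proposition \ref{prop:count}]
Set $k(x,s)=0$ for $s\notin B$ and define the symmetric matrix
\[
H_{xy}=N^{-d}k\Big(\frac{x+y}2,\frac{y-x}\epsilon\Big).
\]
The entries of $W$ and $H$ are $O(N^{-d})$, and each row has $O(N^d)$ nonzero entries. Only $o(n)$ rows lie within $2\epsilon$ of $\partial M$, and in each row the supports of $W$ and $H$ lie in $\{0<|y-x|<\epsilon\}$ apart from $o(N^d)$ points. Therefore
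\[
\|W-H\|_F^2\leq\big(|M||B|\mathcal{E}^2+o(1)\big)\epsilon^{-d}.
\]
Choose an orthonormal basis of $\C^n$ in which $W$ is upper triangular, with diagonal part $W'$. In this basis $H$ and $H-W$ agree below the diagonal. As $H$ is Hermitian, $\|H-W'\|_F^2\leq2\|H-W\|_F^2$. The Hoffman--Wielandt theorem \cite{HW} states that the eigenvalues of two normal matrices can be paired so that their $\ell^2$ distance is at most the Frobenius distance of the matrices. The eigenvalues $z_j$ of $W$ and $h_j$ of $H$ can thus be ordered so that
\begin{equation}\label{eq:HW}
\sum_j|z_j-h_j|^2\leq\big(2|M||B|\mathcal{E}^2+o(1)\big)\epsilon^{-d}.
\end{equation}
In case (2), $H$ has nonnegative entries and row sums at most $1+o(1)$. Hence $|h_j|\leq1+o(1)$, and (\ref{eq:HW}) gives the claim.

In case (1), $\int k(x_0,s)\cos(\xi s_1)\,ds>1$ for small $\xi\neq0$. By Plancherel's theorem and density, there are $\eta>0$ and $\zeta\in C_c(\R^d)$ such that
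\[
\iint k(x,s-t)\zeta(s)\overline{\zeta(t)}\,ds\,dt>(1+3\eta)\int|\zeta|^2
\]
for $x=x_0$, and hence for all $x$ in some closed ball $U$ in the interior of $M$. Choose at least $c_0\epsilon^{-d}$ points $y\in X\cap U$, separated by a large fixed multiple of $\epsilon$. The vectors $\zeta((\cdot-y)/\epsilon)$ are mutually orthogonal, both in the usual inner product and in the form defined by $H$. By convergence of Riemann sums, their Rayleigh quotients exceed $1+2\eta$ for large $n$. So at least $c_0\epsilon^{-d}$ of the $h_j$ exceed $1+2\eta$. If $\mathcal{E}_0$ is small, (\ref{eq:HW}) shows that $|z_j-h_j|>\eta$ for at most $\frac12c_0\epsilon^{-d}$ indices. This gives (\ref{eq:neg}) with the constant $\min(\eta,c_0/2)$.
\end{proof}

\subsection{Curves with prescribed tangent increments.} Both examples are built as follows. Given a function $Z$ of class $C^{1/2}$ from an interval containing $0$ to $\C^J$, with $|Z|\leq1$, define
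\begin{equation}\label{eq:curve}
T=\frac{\left(1-|Z|^2/4,\ Z\right)}{1+|Z|^2/4},\qquad \Gamma(x)=\int_0^xT(y)\,dy\in\R^{2J+1}.
\end{equation}
Then $|T|=1$ and the first component of $T$ is at least $\frac35$. So $\Gamma$ is an embedded unit speed curve of class $C^{1,1/2}$. The distance formula for stereographic projection reads
\begin{equation}\label{eq:stereo}
|T(x)-T(y)|^2=\frac{|Z(x)-Z(y)|^2}{(1+|Z(x)|^2/4)(1+|Z(y)|^2/4)}.
\end{equation}

\section{Negative Eigenvalues on the Interval and Ball}\label{sec:neg}

In this section, we bend $M$ in the first coordinate so that $R_x$ is close to the same cubic profile at every small scale. We first choose the profile and then construct the embedding.

\subsection{Presentation of the limiting kernel.} For $\theta>0$, let $r(s)=\theta|s_1|^3/6$. This is a profile. Indeed, if $\varphi$ has vanishing integral and first moment, then its marginal in $s_1$ equals $\Phi''$ for a compactly supported $\Phi$. Since $(|y|^3)''''=12\delta_0$, we get $\iint r(s-t)\varphi(s)\varphi(t)\,ds\,dt=2\theta\int\Phi^2$.

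\begin{prop}\label{prop:spline}
There is $\theta>0$ for which the solution $k$ of (\ref{eq:cont}) with $\Omega=\overline B$ and $r(s)=\theta|s_1|^3/6$ is even and satisfies $\int_Bs_1^2\,k(s)\,ds<0$.
\end{prop}

The kernel turns out to be the equivalent kernel of a cubic smoothing spline, in the sense of \cite{Si}, on a bounded window. Its second moment changes sign because solutions of the corresponding fourth order equation oscillate.

\begin{proof}[Proof of Proposition \ref{prop:spline}]
Put $\Theta=\theta/|M|$. Let $\rho(y)$ be the $(d-1)$-dimensional volume of the slice $\{s\in\overline B:s_1=y\}$, which is a constant multiple of $(1-y^2)^{(d-1)/2}$.

\textbf{Step 1.} Suppose that an even function $k$ on $[-1,1]$ satisfies
\begin{equation}\label{eq:beam}
k''''+\Theta\rho k=\Theta\delta_0,\qquad k''(\pm1)=k'''(\pm1)=0 .
\end{equation}
Integration against $1$ and $y^2$ gives
\begin{equation}\label{eq:mom}
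\int_{-1}^1\rho k=1,\qquad \int_{-1}^1y^2\rho k=-\frac4\Theta k'(1).
\end{equation}
The function $k+\frac{\Theta}{12}|\cdot|^3*(\rho k\mathbf{1}_{[-1,1]}-\delta_0)$ is even and has zero fourth derivative on $(-1,1)$. Its second derivative at $1$ is $\frac\Theta2\big(\int(1-y)\rho k\,dy-1\big)=0$, so it is constant. This says that $k(s_1)$ solves (\ref{eq:cont}) with $\beta=0$.

\textbf{Step 2.} Let $\phi$ and $\chi$ be the solutions of
\[
f''''(u)=-\Theta\rho(1-u)f(u),\qquad 0\leq u\leq1,
\]
whose initial data $(f,f',f'',f''')(0)$ are $(1,0,0,0)$ and $(0,1,0,0)$, respectively. They depend analytically on $\Theta$. Set $Q=\phi'(1)\chi'''(1)-\chi'(1)\phi'''(1)$. If $Q=0$, some nonzero combination $f$ of $\phi$ and $\chi$ has $f'(1)=f'''(1)=0$. Integration by parts then gives $\int_0^1(f'')^2+\Theta\rho(1-u)f^2\,du=0$, which is impossible for $\Theta>0$. Since $Q=\Theta\int_0^1\rho+O(\Theta^2)$ for small $\Theta$, we have $Q>0$ for all $\Theta>0$. The function
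\[
k(y)=\frac{\Theta}{2Q}\Big(\chi'(1)\phi(1-|y|)-\phi'(1)\chi(1-|y|)\Big)
\]
has $k'(0^+)=0$ and $k'''(0^+)=\Theta/2$, so it solves (\ref{eq:beam}). By (\ref{eq:mom}), its second moment is $-2\phi'(1)/Q$. It remains to find $\Theta$ with $\phi'(1)>0$.

\textbf{Step 3.} Let $\mathcal{I}$ be the set of $\Theta>0$ for which $\phi'<0$ on $(0,1]$. If $\phi>0$ on $[0,u_0]$, then three integrations show that $\phi'<0$ on $(0,u_0]$. Hence $\mathcal{I}$ contains all small $\Theta$. Also, for $\Theta$ in a bounded set, $\phi'<0$ on a common interval $(0,u_0]$.

The set $\mathcal{I}$ is bounded. Otherwise, rescale $u$ by a suitable multiple of $\Theta^{-2/(d+7)}$ and let $\Theta\to\infty$ in $\mathcal{I}$. By continuous dependence, we obtain a nonincreasing solution of $f''''=-u^{(d-1)/2}f$ on $[0,\infty)$ with initial data $(1,0,0,0)$. If $f\geq0$ everywhere, then $f'''$ is negative and nonincreasing on $(0,\infty)$, so $f\to-\infty$. If $f$ takes a negative value, then $f''''$ is eventually bounded below by a positive constant, so $f\to+\infty$. Both cases are contradictory.

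Now take $\Theta=\Theta^*:=\sup\mathcal{I}$, so that $\phi'\leq0$ on $[0,1]$. The functions $\phi'$ and $\phi''$ have no common zero $u_1\in(0,1]$. For otherwise, Rolle's theorem and the initial data would give one zero of $\phi''$, two zeros of $\phi'''$, and two zeros of $\phi''''$ in $(0,u_1)$. The monotone function $\phi$ would then have two zeros and vanish between them, contrary to uniqueness for the differential equation.

It follows that $\phi'<0$ on $(0,1)$. If also $\phi'(1)<0$, then $\mathcal{I}$ would contain a neighborhood of $\Theta^*$. Thus $\phi'(1)=0<\phi''(1)$. Consequently there is $u_2<1$ such that, for $\Theta$ slightly larger than $\Theta^*$, the function $\phi'$ is negative on $(0,u_2]$ and increasing on $[u_2,1]$. These $\Theta$ are not in $\mathcal{I}$, so they have $\phi'(1)\geq0$. Since $\phi'(1)$ is analytic in $\Theta$ and not identically zero, it is positive for some of them.
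\end{proof}

\subsection{Proof of Theorem \ref{thm:neg}.} Fix $\theta$ and $k$ as in Proposition \ref{prop:spline}. By (\ref{eq:chord}), the cubic profile corresponds to a tangent with $|T(x)-T(y)|^2=\theta|x-y|$. We realize this relation approximately by a spherical version of Kahane's quasi-helices \cite{Ke}.

\begin{lemma}\label{lem:helix}
For every $\delta>0$, there are an integer $J$, a function $Z:\R\to\C^J$ of class $C^{1/2}$ with $|Z|\leq\min(\delta,1)$, and $\ell_0>0$ such that the tangent in (\ref{eq:curve}) satisfies
\[
\big||T(x)-T(y)|^2-\theta|x-y|\big|\leq\delta|x-y|\quad\textrm{whenever}\quad|x-y|\leq\ell_0 .
\]
\end{lemma}

\begin{proof}
Let $\mathbf{e}_0,\dots,\mathbf{e}_{J-1}$ be the standard basis of $\C^J$. For $\tau>0$ and $\omega_j=e^{j\tau}$, set
\[
Z(x)=\sum_{j\geq j_0}\Big(\frac{\theta\tau}{\pi\omega_j}\Big)^{1/2}e^{i\omega_jx}\,\mathbf{e}_{j\bmod J}.
\]
If $|x-y|=\ell$, the increment of the $j$th term has length $(\theta\ell\tau)^{1/2}\psi(u_j)$, where $u_j=j\tau+\log\ell$ and
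\[
\psi(u)=\frac2{\sqrt\pi}e^{-u/2}|\sin(e^u/2)|\leq2e^{-|u|/2},\qquad \int_\R\psi^2=\frac4\pi\int_0^\infty\frac{\sin^2(w/2)}{w^2}\,dw=1.
\]
First choose $\tau$ so small that the Riemann sum $\tau\sum_{j\in\Z}\psi(u_j)^2$ is as close to $1$ as desired, uniformly in $\ell$. Two increments are orthogonal unless their indices agree modulo $J$. The cross terms in $|Z(x)-Z(y)|^2/(\theta\ell)$ are therefore at most
\[
\tau\sum_{j\in\Z}\sum_{l\neq0}\psi(u_j)\psi(u_j+lJ\tau)\leq4\tau\sum_{j\in\Z}e^{-|u_j|/4}\sum_{l\neq0}e^{-|l|J\tau/4}
\]
in absolute value. Next choose $J$ so that this is small, uniformly in $\ell$. Then choose $j_0$ so that $\sup|Z|$ is small, which brings the denominator in (\ref{eq:stereo}) close to $1$. Finally, the omitted sum $\tau\sum_{j<j_0}\psi(u_j)^2$ tends to $0$ with $\ell$, which determines $\ell_0$. The estimate for small $\ell$ and the boundedness of $Z$ also give $Z\in C^{1/2}$.
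\end{proof}

For $\delta\leq1$ and $\Gamma$ as in (\ref{eq:curve}) and Lemma \ref{lem:helix}, define
\[
\iota(x)=(\Gamma(x_1),x_2,\dots,x_d)\in\R^{2J+d}.
\]
This is a $C^{1,1/2}$ isometric embedding. After a permutation of the coordinates, it is within $O(\delta)$ of the flat one in $C^1$. If $4\epsilon\leq\ell_0$, then (\ref{eq:chord}) gives
\[
\big|R_x(s,t)-\tfrac\theta6|s_1-t_1|^3\big|\leq\tfrac\delta6|s_1-t_1|^3\leq11\delta\qquad(|s|,|t|\leq2).
\]
Since $|\iota(x)-\iota(y)|\geq\frac35|x-y|$, all neighbors of $x$ lie within $2\epsilon$ of $x$. By the last estimate they lie within $(1+C\epsilon)\epsilon$, with $C$ independent of $\delta$.

Let $\mathcal{E}_0$ and $\eta$ be given by Proposition \ref{prop:count} for the kernel $k$. We claim that if $\delta$ is small enough, then $\mathcal{E}\leq\mathcal{E}_0$ for every supercritical bandwidth. If not, there is a sequence $\delta\to0$ and, for each term, a row with
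\[
\epsilon\leq\min(\delta,\ell_0/4),\qquad N\geq1/\delta,\qquad \dist(x,\partial M)>2\epsilon,\qquad \max|k_x-k|>\mathcal{E}_0 .
\]
These rows contradict Proposition \ref{prop:rows} with $\Omega=\overline B$. The claim and Proposition \ref{prop:count} prove Theorem \ref{thm:neg}. \qed

\begin{rem}
The critical regularity occurs for the translates of a piecewise linear signal, an image manifold of the kind studied in \cite{DG}. Let $P(t)=(2\ell)^{-1/2}(\ell-|t|)_+$ and $\iota(x)=P(\cdot-x)\in L^2(\R)$ for $x\in[0,1]$. This curve has unit speed, and $\|\iota'(x)-\iota'(y)\|^2=(3/\ell)|x-y|$ for $|x-y|\leq\ell$. If $3/\ell=2500$, then $\phi(u)=\cosh5u\cos5u$ in the proof of Proposition \ref{prop:spline}, so $\phi'(1)>0$. Propositions \ref{prop:rows} and \ref{prop:count} use only distances and remain valid in Hilbert space. Hence (\ref{eq:neg}) holds for these translates under every supercritical bandwidth.
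\end{rem}

\section{Limiting Spectra on the Interval}\label{sec:interval}

In this section, $M=[0,1]$. We compute the kernels produced by a spiral whose period is $2\epsilon$, prove spectral convergence for these kernels, and then superpose spirals to prove Theorem \ref{thm:univ}.

\subsection{Presentation of the limiting kernels.} For $0\leq a<1$, set
\[
r^a(s)=\frac a{1-a}\big(\pi^2s^2-2+2\cos\pi s\big),\qquad k^a(s)=\Big(\frac12+a\cos\pi s\Big)\mathbf{1}_{[-1,1]}(s).
\]
The function $r^a$ is a profile, since its quadratic form on functions with two vanishing moments is $\frac{2a}{1-a}|\int e^{i\pi s}\varphi|^2$. We have $\int k^a=1$ and $\int k^a\cos\pi s\,ds=a$, so $\frac12(r^a*k^a-r^a)$ differs from $-a\cos\pi s$ by a constant. Thus $k^a$ solves (\ref{eq:cont}) on $\Omega=[-1,1]$ with $\beta=0$. Its diffusion coefficient is
\begin{equation}\label{eq:p}
p=\frac12\int s^2k^a(s)\,ds=\frac16-\frac{2a}{\pi^2}.
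\end{equation}

\begin{lemma}\label{lem:line}
Let $0\leq a<\pi^2/12$. If $F\in C(\R)$ satisfies $F=O(1+s^2)$ and $F-k^a*F$ equals a constant $A$, then $F+As^2/(2p)$ is affine.
\end{lemma}

\begin{proof}
By (\ref{eq:p}), we may assume $A=0$. The product formula for the sine gives
\[
\int k^a(s)e^{i\pi\xi s}ds=\frac{\sin\pi\xi}{\pi\xi}\cdot\frac{1+(2a-1)\xi^2}{1-\xi^2}=\big(1+(2a-1)\xi^2\big)\prod_{j\geq2}\Big(1-\frac{\xi^2}{j^2}\Big).
\]
For $0<|\xi|\leq2$, this is at most $\exp\big((2a-\pi^2/6)\xi^2\big)<1$. For $|\xi|\geq2$, its modulus is at most $\frac1{2\pi}\cdot\frac53<1$. So the Fourier transform of $F$ is supported at the origin, and $F$ is a polynomial of degree at most two. Since $p\neq0$, it is affine.
\end{proof}

Near the endpoints we only need the profile $r=0$. For a point at distance $t\epsilon$ from the left endpoint, $\Omega=[-\min(t,1),1]$ and the solution of (\ref{eq:cont}) is affine. It is $k(s)=K(t,t+s)$ with $\beta=b(t)$, where
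\begin{equation}\label{eq:K}
b(t)=\frac{6(1-t)_+}{(1+t)^3},\qquad
K(t,y)=\begin{cases}\Big(\dfrac1{1+t}-b(t)\Big(y-\dfrac{1+t}2\Big)\Big)\mathbf{1}_{[0,1+t]}(y),&0\leq t\leq1,\\[8pt] \frac12\mathbf{1}_{[t-1,t+1]}(y),&t\geq1.\end{cases}
\end{equation}
We write $KF(t)=\int K(t,y)F(y)\,dy$. The following counterpart of Lemma \ref{lem:line} is proved in Appendix \ref{sec:app}.

\begin{prop}\label{prop:half}
There is a constant $\kappa\in(0.34,0.44)$ with the following property. If $F\in C([0,\infty))$ satisfies $F=O(1+t^2)$ and $F-KF=A+A'b$ for constants $A,A'$, then $A'=-\kappa A$. If $A=0$, then $F$ is affine.
\end{prop}

\subsection{Convergence of the spectrum.} Given a continuous $a:[0,1]\to[0,1)$, consider the condition
\begin{equation}\label{eq:hyp}
\sup\big\{|R_x(s,t)-r^{a(x)}(s-t)|:\ |s|,|t|\leq2,\ \ x,\,x+\epsilon s,\,x+\epsilon t\in[0,1]\big\}\to0 .
\end{equation}

\begin{prop}\label{prop:conv}
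Let $\iota$ be a $C^{1,1/2}$ isometric embedding of $[0,1]$ and let $\epsilon$ be supercritical. Suppose that (\ref{eq:hyp}) holds with $a<\pi^2/12$ and $a(0)=a(1)=0$, and define $p(x)$ by (\ref{eq:p}). Then the spectrum of $L$ converges to $\{\Lambda_j(m)\}$, where $dm=\big(\frac1{6p}-1\big)dx$.
\end{prop}

Since $W$ is not symmetric and has negative entries, we cannot apply a min-max or maximum principle to it. Instead we derive an a priori estimate from the two Liouville statements above, following the scaling method of Simon \cite{Sm}. The final step is a standard argument in spectral approximation \cite{Ch}.

\begin{proof}[Proof of Proposition \ref{prop:conv}]
Let $d\nu=dx/(6p)+\frac\kappa6(\delta_0+\delta_1)$, and let $\cA$ be the self-adjoint operator on $L^2(\nu)$ associated with the form $\frac16\int|u'|^2$ on $H^1(0,1)$. It has compact resolvent and eigenvalues $\Lambda_j=\Lambda_j(m)$. For $g\in C([0,1])$, the equation $\cA u=g$ means that $u\in C^2([0,1])$ and
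\begin{equation}\label{eq:bvp}
-pu''=g,\qquad u'(0)=-\kappa g(0),\qquad u'(1)=\kappa g(1).
\end{equation}
An eigenfunction with $u(0)=0$ would also have $u'(0)=0$. Hence no eigenfunction vanishes at $0$, and each $\Lambda_j$ is simple. Below, $\|\cdot\|$ is the maximum norm on the grid, and convergence of grid functions refers to this norm.

\textbf{Step 1: compactness.} For $f:X\to\C$ and $x\in X$, let $\ell_x$ be a best uniform affine approximation to $f$ on $X\cap[x-2\epsilon,x+2\epsilon]$, with slope $\ell_x'$. Set
\[
[f]=\epsilon^{-2}\max\big\{|f(y)-\ell_x(y)|:x,y\in X,\ |x-y|\leq2\epsilon\big\}.
\]
If $|x-y|\leq\epsilon$, then $|\ell_x-\ell_y|\leq2\epsilon^2[f]$ at all grid points within $\epsilon$ of $x$, so $|\ell_x'-\ell_y'|\leq C\epsilon[f]$. Chaining these estimates gives, for all $x,y\in X$,
\begin{equation}\label{eq:chain}
|\ell_x'-\ell_y'|\leq C[f](\epsilon+|x-y|),\qquad|f(y)-\ell_x(y)|\leq C[f](\epsilon+|x-y|)^2.
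\end{equation}
The second inequality implies $|\ell_x'|\leq C(\|f\|+[f])$. If $\|f_n\|+[f_n]$ is bounded, the Arzel\`a--Ascoli argument therefore gives a subsequence along which $f_n$ and its slopes converge uniformly to continuous functions. By (\ref{eq:chain}), these limits are $u$ and $u'$ for some $u\in C^1([0,1])$.

\textbf{Step 2: identification of limits.} For such a subsequence, suppose also that $Lf_n\to g\in C([0,1])$. We show that $\cA u=g$. Given grid points $x_n\to x$, define
\[
F_n(s)=\epsilon^{-2}(f_n-\ell_{x_n})(x_n+\epsilon s).
\]
By (\ref{eq:chain}), $|F_n(s)|\leq C(1+s^2)$. At each grid point $y=x_n+\epsilon s$, the moment conditions in (\ref{eq:disc}) give
\begin{equation}\label{eq:blow}
F_n(s)=\int F_n(s+t)k_y(t)\,d\mu_y(t)+Lf_n(y)+\beta_y\ell'_{x_n}.
\end{equation}
Pass to a subsequence along which $\dist(x_n,\partial M)/\epsilon$ has a limit in $[0,\infty]$ and the measures $N^{-1}\sum_sF_n(s)\delta_s$ converge vaguely. The limit measure has a locally bounded density $F$. By Proposition \ref{prop:rows}, the right side of (\ref{eq:blow}) converges along every convergent sequence of points $s$, and its limit is a continuous function of the limit point. So we may take $F$ continuous, and $F_n\to F$ locally uniformly. There are two cases.

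If $\dist(x_n,\partial M)/\epsilon\to\infty$, then $F-k^{a(x)}*F=g(x)$ on $\R$. Lemma \ref{lem:line} gives $F(1)-2F(0)+F(-1)=-g(x)/p(x)$. Since the points $x_n$ were arbitrary, the second difference quotients of $f_n$ with step $h\lfloor N\rfloor$ converge to $-g/p$ locally uniformly on $(0,1)$. Summation by parts against a test function yields $u''=-g/p$. In particular, $u\in C^2([0,1])$.

If $x_n/\epsilon$ has a finite limit, then $a(x)=a(0)=0$. After a translation, $F$ satisfies
\[
F-KF=g(0)+u'(0)b\quad\textrm{on}\quad[0,\infty).
\]
Taking $x_n=0$ and applying Proposition \ref{prop:half}, we get $u'(0)=-\kappa g(0)$. Reflection handles the other endpoint, and (\ref{eq:bvp}) follows.

\textbf{Step 3: the a priori estimate.} For large $n$ and all $f$,
\begin{equation}\label{eq:apriori}
[f]\leq C\big(\|Lf\|+\|f\|\big).
\end{equation}
Otherwise, along a subsequence, there are $f_n$ with $[f_n]=1$ and $\|Lf_n\|+\|f_n\|\to0$. Apply Step 2 with $u=g=0$, at points $x_n$ where the maximum defining $[f_n]$ is attained. By Lemma \ref{lem:line} or Proposition \ref{prop:half}, the limit $F$ is affine. But on the rescaled grid points in $[-2,2]$, each $F_n$ is at distance $1$ from the affine functions. This contradicts locally uniform convergence.

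\textbf{Step 4: resolvents and multiplicities.} Let $\Sigma\subset\C$ be compact and disjoint from $\{\Lambda_j\}$. Suppose that $\|f_n\|=1$ and $(L-z_n)f_n\to0$ along a subsequence, with $z_n\to z\in\Sigma$. Steps 1--3 then produce $u\neq0$ with $\cA u=zu$, which is impossible. Hence, for large $n$, the resolvents $(L-z)^{-1}$ exist and are uniformly bounded on $\Sigma$. The same steps, with uniqueness for the limit equation, show that
\begin{equation}\label{eq:res}
(L-z)^{-1}g_n\to(\cA-z)^{-1}g\quad\textrm{uniformly for }z\in\Sigma,\quad\textrm{whenever }g_n\to g\in C([0,1]).
\end{equation}

Take $\Sigma$ to be a small circle about $\Lambda_j$, and let $P_n$ and $P$ be the corresponding Riesz projections of $L$ and $\cA$. By (\ref{eq:res}), $g_n\to g$ implies $P_ng_n\to Pg$. Thus $P_n\neq0$ for large $n$. Suppose that $P_n$ has rank at least two along a subsequence. Choose $f_n$ in its range with $\|f_n\|=1$ and $f_n(0)=0$. The operators $LP_n=\frac1{2\pi i}\oint z(z-L)^{-1}dz$ are uniformly bounded. By Steps 1 and 3, a further subsequence converges to some $u\neq0$ with $u(0)=0$. Since $f_n=P_nf_n$, we have $u=Pu$, so $u$ is an eigenfunction vanishing at $0$. This contradiction shows that $P_n$ has rank one for large $n$, and the proof is complete.
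\end{proof}

\subsection{Proof of Theorem \ref{thm:univ}.} Let $\alpha_1,\alpha_2,\dots$ be smooth functions from $[0,1]$ to $[0,4]$ such that every continuous function from $[0,1]$ to $[0,4]$ is the uniform limit of a subsequence. Choose $\epsilon_j>0$ with
\[
\epsilon_1\leq10^{-3},\qquad\epsilon_{j+1}\leq\frac{\epsilon_j}{4j},\qquad\epsilon_j\max|\alpha_j'|\leq\frac1j,
\]
and define
\[
Z=\sum_{j\geq1}Z_j,\qquad Z_j(x)=\pi\epsilon_j^{1/2}\alpha_j(x)e^{i\pi x/\epsilon_j}\in\C .
\]
Then $|Z|\leq8\pi\epsilon_1^{1/2}<1$, and
\begin{equation}\label{eq:incr}
|Z_j(x)-Z_j(y)|\leq C\min\big(\epsilon_j^{1/2},\ \epsilon_j^{-1/2}|x-y|\big).
\end{equation}
Splitting the sum at the scale $|x-y|$ gives two geometric series, so $Z\in C^{1/2}$. Let $\iota=\Gamma:[0,1]\to\R^3$ be the curve (\ref{eq:curve}).

If $|x-y|\leq4\epsilon_j$, then by (\ref{eq:incr}) the terms other than $Z_j$ contribute $O(\epsilon_{j+1}^{1/2}+\epsilon_j\epsilon_{j-1}^{-1/2})=o(\epsilon_j^{1/2})$ to $Z(x)-Z(y)$. Put $\tilde\alpha_j=\alpha_j/(1+|Z|^2/4)$. By (\ref{eq:stereo}),
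\[
\epsilon_j^{-1}|T(x+\epsilon_js)-T(x+\epsilon_jt)|^2=2\pi^2\tilde\alpha_j(x)^2\big(1-\cos\pi(s-t)\big)+o(1),
\]
uniformly in $x$ and $|s|,|t|\leq2$. Inserting this in (\ref{eq:chord}), we obtain for $\epsilon=\epsilon_j$ that
\begin{equation}\label{eq:Rj}
R_x(s,t)=\tilde\alpha_j(x)^2\big(\pi^2(s-t)^2-2+2\cos\pi(s-t)\big)+o(1).
\end{equation}

Let $a:[0,1]\to[0,\frac9{10}]$ be continuous. The function $(1+|Z|^2/4)\sqrt{a/(1-a)}$ is continuous and takes values in $[0,4]$. Hence $\tilde\alpha_j^2\to a/(1-a)$ uniformly along some subsequence. For large $n$, let $\epsilon(n)$ be the smallest $\epsilon_j$ in this subsequence that is at least $n^{-1/4}$. This bandwidth is supercritical, and (\ref{eq:hyp}) holds by (\ref{eq:Rj}).

To prove (2), take $a=\frac{\pi^2}2(\frac16-p)$, which has values in $[0,\frac9{10}]$. By Proposition \ref{prop:rows}, $k_x-k^{a(x)}\to0$ on $(-1,1)$ and $\beta_x\to0$, uniformly over the rows with $\dist(x,\partial M)>2\epsilon$. Equations (\ref{eq:taylor}) and (\ref{eq:p}) give $Lf\to-pf''$. If $p(x_0)<0$, Proposition \ref{prop:count} applies with $k(x,s)=k^{a(x)}(s)$ and $\mathcal{E}=0$.

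To prove (1), first suppose that $dm=(w-1)\,dx$, where $w\geq1$ is continuous and $w(0)=w(1)=1$. Take $a=\frac{\pi^2}{12}(1-1/w)$. Then $p=1/(6w)$, and Proposition \ref{prop:conv} gives the result.

A general $m$ is the weak limit on $[0,1]$ of measures $m_l$ of this form. Bounded subsets of $H^1(0,1)$ are precompact in $C([0,1])$, so $\int|u|^2dm_l\to\int|u|^2dm$ uniformly on them. By (\ref{eq:string}), $\Lambda_j(m_l)\to\Lambda_j(m)$ for every $j$, and the counting measures converge vaguely. For each $l$, we have found a bandwidth $\epsilon^{(l)}(n)\geq n^{-1/4}$ with limiting spectrum $\{\Lambda_j(m_l)\}$. Vague convergence of nonnegative Radon measures on $\C$ is metrizable. If $l(n)\to\infty$ slowly enough, then $\epsilon^{(l(n))}(n)$ is supercritical and has limiting spectrum $\{\Lambda_j(m)\}$. \qed

\begin{rem}\label{rem:mixed}
In \cite{Ly}, the requirement $u\in C^2$ leads to a spectrum that is determined by the elliptic region. Theorem \ref{thm:univ} shows that, at critical regularity, this prescription can miss eigenvalues of the matrix. Let $p$ in part (2) be smooth, with exactly two zeros $0<x_1<x_2<1$, both simple, and positive between them. A nonzero $C^2$ solution of $-pu''=\lambda u$ with $\lambda\neq0$ vanishes at $x_1$ and $x_2$. It cannot vanish on all of $[x_1,x_2]$, since Gronwall's inequality would then give $u=0$ everywhere. Hence $\lambda=\int_{x_1}^{x_2}|u'|^2\big/\int_{x_1}^{x_2}p^{-1}|u|^2>0$. Yet $L$ has at least $\eta/\epsilon$ eigenvalues with real part at most $-\eta\epsilon^{-2}$.
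\end{rem}

\section{Proof of Theorem \ref{thm:sharp}}\label{sec:sharp}

By (\ref{eq:chord}) and (\ref{eq:little}), $R_x\to0$ uniformly. Along any sequence of grid points, pass to a subsequence for which $\mu_x$ converges. The limiting set $\Omega$ is the same for $\iota$ and for the flat embedding. By Proposition \ref{prop:rows} with $r=0$, so are the limits of $k_x$ and $\beta_x$. Part (1) now follows from (\ref{eq:taylor}).

For $\Omega=\overline B$ and $r=0$, the solution of (\ref{eq:cont}) is $k=1/|B|$. Its discrepancy is zero by Proposition \ref{prop:rows}, so Proposition \ref{prop:count} gives part (2). Part (3) is Proposition \ref{prop:conv} with $a=0$. \qed

\appendix
\section{The Boundary Layer}\label{sec:app}

In this section, we prove Proposition \ref{prop:half} by reducing the equation on the half-line to a contraction on $[0,1]$. The operator $K$ fixes affine functions, and a computation from (\ref{eq:K}) gives
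\[
K(t^2)-t^2=\tfrac13(1-q(t)),\qquad q(t)=\tfrac12(1-t)_+(3-t).
\]
Replacing $F$ by $F+3At^2$, we may therefore assume that
\begin{equation}\label{eq:half}
F-KF=Aq+A'b .
\end{equation}
The right side vanishes for $t\geq1$, and we remain free to subtract affine functions from $F$.

\textbf{Step 1: reduction to bounded solutions.} Extend $F$ by zero to $\R$, and put $\varphi=F-k^0*F$, where $k^0=\frac12\mathbf{1}_{[-1,1]}$. The function $\varphi$ is bounded and supported in $[-1,1]$. For $F=t_+$ it equals $-\frac14(1-|t|)_+^2$, and for $F=\mathbf{1}_{[0,\infty)}$ it is the derivative of that function. By subtracting an affine function on $[0,\infty)$, we can thus arrange that $\int\varphi=\int t\varphi=0$. Then $\widehat\varphi(\xi)/(1-\xi^{-1}\sin\xi)$ is the Fourier transform of some $F_1\in L^2(\R)$. The Fourier transform of $F-F_1$ is supported at the origin, so $F-F_1$ is a polynomial. It is square integrable on $(-\infty,0)$, so it is zero. Hence $F\in L^2$, and the identity $F=k^0*F$ on $[1,\infty)$ shows that $F$ is bounded. Subtracting a constant, we also assume that $\int_0^1F=0$.

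\textbf{Step 2: reduction to $[0,1]$.} For $f\in C([0,1])$, define
\[
\langle f\rangle_u=\frac1{1-u}\int_u^1f,\qquad\|f\|_*=\sup_{0\leq u<1}|\langle f\rangle_u| .
\]
This is a norm. Let $Y_j$ be a random walk started at $y>1$ with steps uniform on $[-1,1]$, and let $\tau$ be its first time in $[0,1]$, which is almost surely finite. Put $\mathcal{H}f(y)=\mathbb{E}_yf(Y_\tau)$. Given that $Y_{\tau-1}=1+u$, the point $Y_\tau$ is uniform on $[u,1]$. Therefore $|\mathcal{H}f|\leq\|f\|_*$. Define
\[
Sf(t)=\int_1^{1+t}K(t,y)\mathcal{H}f(y)\,dy,\qquad0\leq t\leq1 .
\]
By optional stopping, our bounded solution satisfies $F=\mathcal{H}F$ on $(1,\infty)$. Since $\int_0^1F=0$, equation (\ref{eq:half}) becomes
\begin{equation}\label{eq:red}
F=Aq+\Big(A'-\int_0^1yF(y)\,dy\Big)b+SF\quad\textrm{on}\quad[0,1].
\end{equation}

We claim that
\begin{equation}\label{eq:S}
|Sf(t)|\leq\frac{1+2t}6\|f\|_* .
\end{equation}
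For $1\leq y\leq1+t$, we have $\frac{4t-2}{(1+t)^2}\leq K(t,y)\leq\frac1{1+t}$. If $t\leq\frac12$, the claim follows from
\[
\frac t{1+t}\leq\frac{1+2t}6\quad\textrm{and}\quad\frac{t(2-4t)}{(1+t)^2}\leq\frac16,
\]
which are equivalent to $(1-t)(1-2t)\geq0$ and $(1-5t)^2\geq0$. If $t\geq\frac12$, then $K(t,y)\geq0$ and
\[
\int_1^{1+t}K(t,y)\,dy=\frac{t(t^2+5t-2)}{(1+t)^3}\leq\frac t2\leq\frac{1+2t}6,
\]
where the first inequality amounts to $(1-t)(5-2t-t^2)\geq0$.

\textbf{Step 3: the contraction.} Direct integration gives $\frac23\langle b\rangle_u=\vartheta_u$, where $\vartheta_u=\frac{1-u}{(1+u)^2}$. In particular, $\int_0^1b=\frac32$. The map $\Pi f=f-\frac23b\int_0^1f$ annihilates $b$ and fixes functions with integral zero. It satisfies
\[
\langle\Pi f\rangle_u=\Big(\frac1{1-u}-\vartheta_u\Big)\int_u^1f-\vartheta_u\int_0^uf .
\]
Since $0\leq\vartheta_u\leq1$, estimate (\ref{eq:S}) yields
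\[
|\langle\Pi Sf\rangle_u|\leq\Big(\frac{2+u}6+\frac{u(1-u)}{6(1+u)}\Big)\|f\|_*\leq\frac12\|f\|_* .
\]
Also $\max|\Pi Sf|\leq C\|f\|_*$. The series $F_*=\sum_{j\geq0}(\Pi S)^j\Pi q$ therefore converges uniformly, and $\|F_*\|_*\leq2\|\Pi q\|_*$. Applying $\Pi$ to (\ref{eq:red}) gives $F=A\,\Pi q+\Pi SF$, so $F=AF_*$ on $[0,1]$. If $A=0$, then $F$ vanishes on $[0,1]$ and hence on $[0,\infty)$. In that case the original solution was affine.

Since $\int_0^1tb(t)\,dt=\frac92-6\log2$, the number $t_*=\frac{11}3-4\log2$ satisfies $\int_0^1(t_*-t)b(t)\,dt=1$. Multiply (\ref{eq:red}) by $t_*-t$ and integrate. The first moment of $F$ cancels from the two sides, leaving $A'=-\kappa A$ with
\begin{equation}\label{eq:kappa}
\kappa=\int_0^1(t_*-t)\big(q(t)+SF_*(t)\big)\,dt .
\end{equation}

\textbf{Step 4: bounds for $\kappa$.} We have $\int_0^1q=\frac23$ and $\int_0^1tq=\frac5{24}$. Thus $\Pi q=q-\frac49b$, and with $v=1-u$,
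\[
\langle\Pi q\rangle_u=\frac v6\Big(3+v-(1-v/2)^{-2}\Big).
\]
On $[0,1]$, the power series and convexity give $1+v+\frac34v^2\leq(1-v/2)^{-2}\leq1+3v$. It follows that
\[
0\leq\langle\Pi q\rangle_u\leq\frac v3-\frac{v^3}8\leq\frac{4\sqrt2}{27}<0.21,
\]
so $\|F_*\|_*<0.42$. Since $0.894<t_*<0.895$, the main term in (\ref{eq:kappa}) is $\frac23t_*-\frac5{24}\in(0.387,0.389)$. By (\ref{eq:S}), the other term has absolute value at most
\[
0.42\int_0^1|t_*-t|\,\frac{1+2t}6\,dt\leq\frac{0.42}6\Big(\frac{t_*^2}2+\frac{t_*^3}3+\frac32(1-t_*)^2\Big)<0.0462 .
\]
Hence $0.34<\kappa<0.44$, which completes the proof of Proposition \ref{prop:half}. \qed

\end{document}
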